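# Matching the Decay Rate of the Best $\mathcal H_\infty$ Model-Set of an Unknown Linear Time-Varying Actuator in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control needs a norm-bounded model-set $A+B\Delta C$, but the model-set that is best for control is not known in advance, and the narrowest one can be useless. This note shows that its decay rate can be reached without identifying it. We consider a known, possibly unstable, load driven by an unknown stable linear actuator. The actuator may vary arbitrarily fast and need never repeat, but its variation is fixed in advance. Given only a target rate and bounds on norms and disturbances, a randomized adaptive controller comes arbitrarily close to the decay rate that small-gain design certifies for any model-set containing the actuator. The filters $A$ and $C$ and the constant matrix $B$ are all unknown. The computation per step and the logarithm of the overshoot are polynomial, although of high degree. The proof combines a convex program that dominates all such model-sets with a way to obtain data on the transposed plant from single experiments. We also prove that exponential time is necessary if the perturbation may react to the input, or if it may be driven by the measured output.

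## I. Introduction

An $\mathcal H_\infty$ design is only as good as the model-set it starts from. Many model-sets contain a given plant. They differ in their nominal model and in the shape of their uncertainty, and they lead to very different controllers. An engineer who knows neither would like to do as well as one who was handed the best choice.

Thomas and Sentis [1] approached this goal through identification. Their Quadric Inclusion Program (QIP) fits the nominal model and both shape matrices to input–output pairs by minimizing a convex measure of width; see also [2]. Two gaps remain. Width is not a control objective, and Sec. VI gives a plant whose narrowest model-set cannot be stabilized although a wider one can. Also, consistency of the QIP requires data from the extreme edge of the model-set, with no bound on how long these take to appear. Alternating identification with design [3] is a natural remedy, but such iterations need not converge to an optimal controller [4].

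A second approach designs the controller directly by convex optimization. Rantzer and Megretski [5] gave an exact convex parameterization for rank-one uncertainty. Karimi and Kammer [6] treat multivariable frequency data by linearizing about an initial controller. These methods need the plants, or their frequency responses, to be available.

Adaptive control dispenses with the model. Switching through a list of controllers tolerates large uncertainty [7], but can take exponential time. Chen, Ghai, Hazan and Megretski [8] gave an efficient controller for fully actuated plants of dimension $d$, with isotropic uncertainty of size $O(1/\sqrt d)$. They asked whether efficiency and optimal robustness can be combined. For unknown time-varying plants, the stability bound of [9] grows with the total variation of the plant. The efficient regret bound of [10] assumes a stable or prestabilized plant, and is linear in time under persistent variation. The papers [8]–[10] allow an unknown state matrix, and [8] allows nonlinear perturbations, so they are not special cases of our result. We know of no earlier polynomial-time method that attains the full small-gain margin for an uncertainty of unknown shape and unrestricted speed.

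In this note we give such a method for the model structure used in [1], with a known load attached. The nominal model and input weight are unknown filters, and the output shape is an unknown constant matrix. The perturbation is linear, has fading memory, and is fixed in advance. Section II shows that one convex program does at least as well as scaled small-gain design on every model-set of this form. Section III shows that a single dithered experiment gives, in expectation, a cutting plane for this program. Section IV proves the main result, Theorem 2, which matches the best certified decay rate on one trajectory in polynomial time. Section V proves exponential lower bounds when the perturbation may react to the input or be driven by the output, and Sec. VI gives an example.

## II. The Passivity Program

In this section we remove the model-set from the design problem.

Signals start at $t=0$. We write $|\cdot|$ for the Euclidean or $\ell_2$ norm, $\|\cdot\|$ for the induced norm, and $(y;u)$ for a stacked pair. A causal linear operator is a block lower triangular matrix. A *filter* is a time-invariant causal operator, and $z^{-1}$ is the delay. The plant is

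$$Dy=Pu+w,\qquad y_t\in\mathbb R^p,\quad u_t\in\mathbb R^m. \tag{1}$$

The *load* $D$ is a known filter with leading coefficient $I$, and $D^{-1}$ may be unstable. The *actuator* $P$ is an unknown strictly causal linear operator. The output $y$ is measured, and the disturbance $w$ includes the initial condition. For example, $D=I-z^{-1}F$ gives state feedback, and $D=I$ gives a stable plant as in [1].

To measure decay rates, let $\|G\|_\rho$ be the norm of the matrix with blocks $\rho^{-(t-t')}G_{tt'}$, as in [11]. For a memoryless operator this does not depend on $\rho$.

**Definition 1 (Model-Set and Design).** A *model-set* consists of strictly causal filters $A,C$ and a constant matrix $B$. It *contains $P$ at rate $\rho$* if

$$P=A+B\Delta C,\qquad \Delta\text{ causal and linear},\quad \|\Delta\|_\rho\le1 .$$

A *design* for it is a filter $\Phi=(\Phi_y;\Phi_u)$ with $D\Phi_y-A\Phi_u=I$.

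Designs are exactly the nominal closed-loop maps $w\mapsto(y;u)$ of causal linear time-invariant controllers. Let $V$ be a known bounded filter that weights $(y;u)$. The standard test for robust performance $\gamma$ against time-varying $\Delta$ [12] asks for a bounded design and a scalar $\tau>0$ with

$$\left\|\begin{bmatrix}\tau^{-1/2}C\Phi_u\\ \gamma^{-1}V\Phi\end{bmatrix}\begin{bmatrix}\tau^{1/2}B&I\end{bmatrix}\right\|\le1. \tag{2}$$

As written, a search over both the model-set and the design is not convex.

We parameterize a controller by a filter $\theta=(Y;U)$, implemented through an internal signal $\nu$ as

$$Y\nu=y,\qquad u=U\nu. \tag{3}$$

The closed loop is then $M_P(\theta)\nu=w$, where $M_P(\theta)=DY-PU$ is linear in $\theta$.

**Problem 1 (Passivity Program).** Let $D$ be bounded, and let $\mathcal F$ be a family of bounded actuators. Minimize $\gamma^2$ over bounded filters $\theta$, subject to

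$$M_P(\theta)+M_P(\theta)^\top\succeq I+\gamma^{-2}(V\theta)^\top V\theta\qquad\text{for all }P\in\mathcal F. \tag{4}$$

By a Schur complement, (4) is a linear matrix inequality in $(\theta,\gamma^2)$.

**Theorem 1 (Domination of Model-Sets).**

(a) *If (4) holds, then (3) gives $|\nu|\le2|w|$ and $|V(y;u)|\le\gamma|w|$ for every $P\in\mathcal F$.*

(b) *Suppose a model-set with bounded $A,C$ contains all of $\mathcal F$ at rate 1, and a bounded design satisfies (2). Then $\theta=\Phi\Lambda$, with $\Lambda=I+\tau BB^\top$, satisfies (4).*

*Proof.* (a) The diagonal blocks of (4) give $Y_0+Y_0^\top\succeq I$, so (3) is well posed. Let $\Pi$ truncate signals to a finite horizon. Applying (4) to $\Pi\nu$ and using causality gives

$$|\Pi\nu|^2+\gamma^{-2}|\Pi V(y;u)|^2\le2\langle\Pi\nu,w\rangle\le|\Pi\nu|^2+|w|^2 .$$

Both claims follow.

(b) Here $M_P=\Lambda-B\Delta C\Phi_u\Lambda$. For any $\eta$,

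$$2\langle\eta,M_P\eta\rangle\ge2\langle\eta,\Lambda\eta\rangle-\tau|B^\top\eta|^2-\tau^{-1}|C\Phi_u\Lambda\eta|^2 .$$

Apply (2) to the vector $(\tau^{1/2}B^\top\eta;\eta)$, whose squared norm is $\langle\eta,\Lambda\eta\rangle$. This gives

$$\tau^{-1}|C\Phi_u\Lambda\eta|^2+\gamma^{-2}|V\theta\eta|^2\le\langle\eta,\Lambda\eta\rangle .$$

Adding the two inequalities gives (4). ∎

The unknown shape $B$ has been absorbed into the controller's parameters. This is an operator version of the change of variables in [13]. Related positive-real conditions appear in [5], [6], and the implementation (3) is that of [14].

**Remark 1 (Repeatable Experiments).** Suppose finitely many operating conditions can each be held fixed and tested without noise. On a finite horizon each $P$ can then be measured column by column, and Problem 1 is a semidefinite program. On that horizon it certifies an $\mathcal H_\infty$ level at least as good as (2) does for any model-set containing those conditions.

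**Remark 2 (Single Experiments).** Without repeatability, even the size of the uncertainty can be hidden. Let $v,v'$ be independent uniform unit vectors in $\mathbb R^m$, and let $O$ be an independent Haar orthogonal matrix. The gains $\sqrt m\,v'v^\top$ and $\sqrt m\,v_1O$ give the same output distribution for every input. If the gain is redrawn at every step, no experiment can distinguish the two. Yet the first has norm $\sqrt m$, while the norm of the second has mean square 1.

## III. Adjoint Data from a Single Experiment

In this section we obtain cutting planes for (4), with $V=0$, when $P$ is seen only once.

Testing (4) on a signal $\eta$ requires $\langle P^\top\eta,U\eta\rangle$ for all $U$. We therefore need pairs $(\eta,P^\top\eta)$, whereas experiments supply pairs $(u,Pu)$. For time-invariant scalar plants, time reversal produces the transpose [15], but that device fails here. We use Gaussian integration by parts instead.

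**Lemma 1 (Logarithmic Energy).** *Let $G$ have no more rows than columns. Let $\zeta$ be standard Gaussian, and put $\ell=\log(1+|G\zeta|^2)$ and $f=\|G\|_F^2$. There is a matrix $0\preceq W\preceq I$ with*

$$\tfrac12\mathrm E\big[\ell\,(\zeta\zeta^\top-I)\big]=G^\top WG,\qquad \operatorname{tr}G^\top WG\ge\frac f{1+3f}.$$

*Proof.* In singular vector coordinates, $X=|G\zeta|^2=\sum_i\mu_i^2\zeta_i^2$. The off-diagonal expectations vanish by sign symmetry. On the diagonal, integration by parts gives

$$\tfrac12\mathrm E[\ell(\zeta_i^2-1)]=\tfrac12\mathrm E[\zeta_i\partial_i\ell]=\mu_i^2\,\mathrm E\frac{\zeta_i^2}{1+X}.$$

So $W$ is diagonal with entries in $[0,1]$, and the trace equals $\mathrm E[X/(1+X)]$. By Cauchy–Schwarz this is at least $f^2/\mathrm E[X(1+X)]$. Finally, $\mathrm EX=f$ and $\mathrm EX^2\le3f^2$. ∎

The logarithm matters because an unstable loop has exponentially large gain. The statistic $\ell$ stays polynomially bounded, and its correlation with the dither is still positive semidefinite.

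Now work on a horizon of $T$ steps, so that $D,P,Y,U$ are finite matrices. Split $\zeta=(e;d)$ with $e\in\mathbb R^{pT}$ and $d\in\mathbb R^{mT}$. For $\theta'=(Y';U')$, define the known linear functional

$$q(\theta')=\tfrac12\big(e^\top DY'e-\operatorname{tr}DY'-d^\top U'e\big). \tag{5}$$

**Proposition 1 (Expected Cut).** *Suppose $R=M_P(\theta)^{-1}$ exists and $M_P(\theta^*)+M_P(\theta^*)^\top\succeq I$. For $\chi>0$, let $G=\chi^{-1}R\,[I\ \ P]$, with $\ell$ and $f$ as in Lemma 1. Then*

$$\mathrm E\big[\ell\,q(\theta^*-\theta)\big]\ge\frac1{4(1+\|P\|^2)}\cdot\frac f{1+3f}-\frac{pT}{\chi^2}.$$

*Proof.* We have $q(\theta')=\frac12\operatorname{tr}[(\zeta\zeta^\top-I)\mathcal N]$ with $\mathcal N=(DY';-U')[I\ \ 0]$. Lemma 1 therefore gives

$$\mathrm E[\ell\,q(\theta')]=\chi^{-2}\operatorname{tr}\big(R^\top WR\,M_P(\theta')\big).$$

Let $S=\operatorname{tr}R^\top WR$. At $\theta'=\theta^*$ the trace is at least $S/2$. At $\theta'=\theta$ it is

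$$\operatorname{tr}R^\top W\le\sqrt{S\operatorname{tr}W}\le S/4+pT.$$

The difference of the two expectations is thus at least $\chi^{-2}(S/4-pT)$. To finish, use $\operatorname{tr}G^\top WG\le\chi^{-2}(1+\|P\|^2)S$ and Lemma 1. ∎

So whenever the current loop has large gain, the statistic points toward every passive $\theta^*$. The gain need not be a convex function of $\theta$.

## IV. Proof of Polynomial-Time Learning

In this section we turn the expected cut into a controller that runs on a single trajectory.

**Definition 2 (Admissible Plant).** Let $0<\rho<1$ and $L\ge2$. The plant (1) is *$(\rho,L)$-admissible* if some model-set contains $P$ at rate $\rho$ and has a design with

$$\|C\Phi_uB\|_\rho\le1,\qquad \|D\|_\rho,\ \|A\|_\rho,\ \|B\|,\ \|C\|_\rho,\ \|\Phi\|_\rho\le L.$$

The first inequality is the small-gain test at rate $\rho$, with no spare margin. The orders of the filters and the dimensions of $\Delta$ are unrestricted.

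The operator $P$ is fixed before the controller draws its random numbers. The disturbance may be chosen adversarially from the past, subject to

$$|w_t|\le a\rho^t+b, \tag{6}$$

where $a,b\ge0$ are known and not both zero. Fix $0<\epsilon\le\frac12$ with $\rho e^{3\epsilon}\le1$, and let

$$T=\big\lceil c_0(p+m)L^7/\epsilon^2\big\rceil,$$

where $c_0$ is a sufficiently large absolute constant. We use without comment inequalities that hold for all large $T$. No exponent has been optimized.

**Lemma 2 (Change of Rate).** *If $G$ is causal and $\rho'\ge\rho$, then $\|G\|_{\rho'}\le\|G\|_\rho$. If $G$ is strictly causal, then $\|G\|_{\rho'}\le(\rho/\rho')\|G\|_\rho$.*

*Proof.* On a finite horizon, the matrix with blocks $(\lambda/\rho)^{t-t'}G_{tt'}$ is a polynomial in $\lambda\in\mathbb C$. Its values on $|\lambda|=1$ are unitarily similar. Evaluate at $\lambda=\rho/\rho'$, and apply the maximum principle or the Schwarz lemma. ∎

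Put $\rho_1=\rho e^\epsilon$. From now on, multiply every signal by $\rho_1^{-t}$ and conjugate every operator accordingly. By Lemma 2, the bounds of Definition 2 hold for the ordinary norms, $\|\Delta\|\le1$, and $\|C\Phi_uB\|\le e^{-\epsilon}$. Since $\|P\|\le L+L^2$,

$$\|D\|+\|P\|\le\sqrt T,\qquad 1+\|P\|^2\le T. \tag{7}$$

Divide time into windows $[kT,(k+1)T)$. Within a window, filters start from rest, and $P_k$ denotes the diagonal block of $P$. A parameter $\theta$ is now the list of the first $T$ coefficients of $(Y;U)$, with Euclidean norm $|\theta|$. As an operator it satisfies $\|\theta\|\le\|\theta\|_F\le\sqrt T|\theta|$.

Let $\Theta$ be the set of parameters for which $Y_0$ is symmetric, $I\preceq Y_0\preceq\frac T{4\sqrt p}I$, and the remaining coefficients have joint norm at most $T/4$. This set is convex, and $|\theta|\le T/2$ on it.

**Lemma 3 (A Common Passive Parameter).** *There is $\theta^*\in\Theta$ with $M_{P_k}(\theta^*)+M_{P_k}(\theta^*)^\top\succeq I$ for all $k$.*

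*Proof.* With $V=0$ and $\tau=L^4/\epsilon$, the square of the norm in (2) is at most $e^{-2\epsilon}+\epsilon\le1$. So Theorem 1(b) applies to $\Phi\Lambda$. Its coefficients have norm at most $\sqrt p\,\|\Phi\Lambda\|\le2\sqrt p\,L^7/\epsilon\le T/4$. Since $A$ is strictly causal, $Y_0=\Lambda$, which lies in the required range. Now restrict (4) to a window. The diagonal block of a product of causal operators is the product of their diagonal blocks. ∎

**Definition 3 (The Controller).** Start from any $\theta_0\in\Theta$. At the start of window $k$, set

$$\omega_k=\sqrt T\big(a+b\rho_1^{-(k+1)T}\big),\qquad \sigma_k=\omega_k+\big|(y;u)_{[0,kT)}\big| .$$

Toss a coin with success probability $1/T$, and independently draw a standard Gaussian $\zeta=(e;d)$. Write $\theta_k=(Y;U)$.

1. *Probing window.* If the coin succeeds and $|\zeta|\le2T$, put $s=T^{45}\sigma_k$ and run
$$DY\nu=Dy+se,\qquad u=U\nu+sd. \tag{8}$$
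At the end, compute $\hat\ell=\log\big(1+|\nu|^2/(sT^3)^2\big)$.
2. *Regular window.* Otherwise run (3), and put $\hat\ell=0$.
3. *Update.* Define $g_k$ by $\langle g_k,\theta'\rangle=\hat\ell\,q(\theta')$ for all $\theta'$. Let $\theta_{k+1}$ be the Euclidean projection of $\theta_k+T^{-16}g_k$ onto $\Theta$.

Both feedback laws are causal, because $Y_0$ is invertible. Each window costs polynomially many arithmetic operations in $T$ and one symmetric eigendecomposition. The projected step follows [16]. Estimating a direction from one random perturbation follows [17], and rare probing is also used in [10].

Let $\mathrm E_k$ denote expectation given the history before window $k$. Put

$$R=M_{P_k}(\theta_k)^{-1},\qquad G=T^{-3}R\,[I\ \ P_k],\qquad f_k=\|G\|_F^2 .$$

These are determined before the window begins. The diagonal blocks of $M_{P_k}(\theta_k)$ equal $Y_0\succeq I$, and its strictly lower part has norm at most $T^2$. A finite Neumann series, applied also to $D$, gives

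$$\|R\|,\ \|D^{-1}\|\le T^{2T},\qquad f_k\le T^{4T},\qquad \|R\|\le T^3\sqrt{f_k}. \tag{9}$$

Inside the window the plant reads $Dy=P_ku+o$, where $o$ collects $w$ and the effects of earlier signals. By (6) and (7), $|o|\le\sqrt T\sigma_k$. In a regular window, $\nu=Ro$. In a probing window, (8) gives $M_{P_k}\nu=o+s(e+P_kd)$, that is,

$$\nu=sT^3\,G(\zeta+\xi),\qquad \xi=(o/s;0),\qquad |\xi|\le T^{-44}. \tag{10}$$

The offset $\xi$ may depend on $\zeta$.

**Lemma 4 (Progress).** *We have $|g_k|\le T^6$ and*

$$T^4\,\mathrm E_k\langle g_k,\theta^*-\theta_k\rangle\ge\log(1+f_k)-1 .$$

*Proof.* The dimension of $\zeta$ is at most $T^2$, and the matrix $\mathcal N$ of Proposition 1 has $\|\mathcal N\|_F\le T|\theta'|$. Hence

$$|q(\theta')|\le\tfrac T2\big(|\zeta|^2+T\big)|\theta'|. \tag{11}$$

By (9) and (10), $0\le\hat\ell\le T^2$. Since $\hat\ell=0$ when $|\zeta|>2T$, the bound on $g_k$ follows.

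Condition on a successful coin, and write $\bar q=q(\theta^*-\theta_k)$. For $f\ge0$ we have $\log(1+f)\le\frac f{1+f}\big(1+\log(1+f)\big)$. Also $1+\log(1+f_k)\le T^2/12$ by (9). Therefore $f_k/(1+3f_k)\ge4T^{-2}\log(1+f_k)$. Proposition 1, with $\chi=T^3$, then gives

$$\mathrm E[\ell\bar q]\ge T^{-3}\log(1+f_k)-T^{-4}. \tag{12}$$

It remains to replace $\ell$ by $\hat\ell$. Let $\zeta_1$ be the component of $\zeta$ along a top right singular vector of $G$. Suppose $|\zeta|\le2T$ and $|\zeta_1|\ge T^{-22}$. Then $|G\xi|\le T^{-22}|G\zeta|$, so $|\hat\ell-\ell|\le4T^{-22}$. The complementary event has probability at most $\sqrt{2/\pi}\,T^{-22}+e^{-T^2/2}\le T^{-22}$.

The $L^4$ norms of $\ell$ and $\hat\ell$ are at most $T^2$, since $\ell\le\log(1+f_k)+\log(1+|\zeta|^2)$. By (11), that of $\bar q$ is at most $2T^4$. Hölder's inequality gives

$$\mathrm E\big|(\hat\ell-\ell)\bar q\big|\le8T^{-18}+4T^6\,T^{-11}\le T^{-4}.$$

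Combine this with (12), and multiply by the probability $1/T$ of the coin. ∎

**Lemma 5 (Growth).** *Let $\Gamma_k=1+|(y;u)_{[kT,(k+1)T)}|/\sigma_k$. Then $0\le\log\Gamma_k\le T^2$ and*

$$\mathrm E_k\log\Gamma_k\le\log(1+f_k)+8\log T .$$

*Proof.* In a regular window, $(y;u)=\theta_kRo$. By (9), $\Gamma_k\le1+T^5\sqrt{f_k}\le T^5(1+f_k)$. In a probing window, $y=Y\nu-sD^{-1}e$ and $u=U\nu+sd$. By (9) and (10), $\Gamma_k\le T^{3T}$. A probing window has probability at most $1/T$. ∎

The same term $\log(1+f_k)$ appears in both lemmas. Growth of the signals is therefore paid for by progress toward $\theta^*$.

**Theorem 2 (Learning the Best Certified Rate).** *Let the plant (1) be $(\rho,L)$-admissible, with $P$ fixed in advance, and let $w$ satisfy (6). Put $\bar\rho=\rho e^{2\epsilon}$. The controller of Definition 3 uses only $D,\rho,L,\epsilon,a,b$ and the dimensions. For every $t$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, the unscaled signals satisfy*

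$$|(y_t;u_t)|\le(2/\delta)^{T^{23}}\rho^{-2T}\big(a\bar\rho^{\,t}+b\big). \tag{13}$$

*If $b=0$, then almost surely $\limsup_t|(y_t;u_t)|^{1/t}\le\bar\rho$.*

*Proof.* Let $\Psi_k=\frac12T^{20}|\theta_k-\theta^*|^2$, so that $0\le\Psi_k\le T^{22}/2$. Projection is nonexpansive and $|g_k|\le T^6$. Hence

$$\log\Gamma_k+\Psi_{k+1}-\Psi_k\le X_k:=\log\Gamma_k-T^4\langle g_k,\theta^*-\theta_k\rangle+\tfrac12 .$$

Lemmas 4 and 5 give $\mathrm E_kX_k\le9\log T$ and $|X_k|\le2T^{11}$. Put $\beta=T^{-22}$. By Hoeffding's lemma and $\epsilon T\ge\sqrt T$,

$$\mathrm E_ke^{\beta X_k}\le e^{\beta(9\log T+2)}\le e^{\beta\epsilon T}.$$

The terms in $\Psi$ telescope, and $e^{\beta\Psi_j}\le2$. So for all $j\le k$,

$$\mathrm E\prod_{i=j}^{k-1}\Gamma_i^\beta\le2e^{\beta\epsilon T(k-j)}. \tag{14}$$

We have $\sigma_0=\omega_0$ and $\sigma_{k+1}\le\Gamma_k\sigma_k+\omega_{k+1}$. Since $x\mapsto x^\beta$ is subadditive, (14) gives

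$$\mathrm E\sigma_k^\beta\le2\sum_{j\le k}\omega_j^\beta e^{\beta\epsilon T(k-j)}\le\frac4\beta\,T^{\beta/2}\Big[\big(ae^{\epsilon kT}\big)^\beta+\big(b\rho_1^{-(k+1)T}\big)^\beta\Big].$$

Here both geometric series have ratio at most $e^{-\beta}$, because $\rho_1e^\epsilon\le e^{-\epsilon}$ and $\epsilon T\ge1$.

For $(k-1)T\le t<kT$, the unscaled signals satisfy $|(y_t;u_t)|\le\rho_1^t\sigma_k$. Therefore

$$\mathrm E|(y_t;u_t)|^\beta\le\frac8\beta\Big[\sqrt T\rho^{-2T}\big(a\bar\rho^{\,t}+b\big)\Big]^\beta .$$

Markov's inequality gives (13). For the last claim, take $\delta=(t+2)^{-2}$ and apply the Borel–Cantelli lemma. ∎

For $b=0$, the time after which (13) falls below a tolerance is polynomial in $p$, $m$, $L$, $1/\epsilon$ and the logarithms of $1/\rho$, $1/\delta$ and the inverse relative tolerance. In particular, no robustness margin is lost: every plant that is admissible at a rate below 1 is stabilized.

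**Corollary 2.1 (Unknown Input Matrices).** *Let $y_{t+1}=Fy_t+E_tu_t+w_{t+1}$, where $F$ is known and the unknown sequence $E_t$ is fixed in advance. Assume $\|I-z^{-1}F\|_\rho\le L$ and $\|E_t\|\le\rho L$. Suppose some unknown $K$ and $\Sigma$, with $\|K\|\le L$ and $I\preceq\Sigma\preceq LI$, satisfy*

$$\|\Sigma^{1/2}(F+E_tK)\Sigma^{-1/2}\|\le\rho\qquad\text{for all }t.$$

*Then, under (6), the conclusions of Theorem 2 hold.*

*Proof.* Admissibility was used only for (7) and Lemma 3. The bounds (7) are immediate. For Lemma 3, take the constant filters $Y=(L/\epsilon)\Sigma^{-1}$ and $U=KY$, which define a point of $\Theta$. After rescaling, $M_P+M_P^\top\succeq2(1-e^{-\epsilon})Y\succeq I$. ∎

## V. Two Limits on Learning the Shape

In this section we show that two features of Theorem 2 are necessary. Both bounds apply to all causal controllers, including randomized ones with unlimited inputs and computation.

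The first concerns perturbations that react to the input. It uses a familiar hidden-direction argument; compare [18].

**Proposition 2 (Reactive Perturbations).** *Suppose a memoryless $\Delta_t$ may be chosen as a function of the input. For every controller and every $N$, there is a plant with $p=1$ and $y_0=1$, with no later disturbance, that is otherwise $(\frac12,5)$-admissible and has $y_N=2^N$ with probability at least $1-2Ne^{-m/4}$.*

*Proof.* For a unit vector $v\in\mathbb R^m$, let $y_{t+1}=2y_t+\phi_v(u_t)$. Here $\phi_v(u)=v^\top u$ if $|v^\top u|>|u|/\sqrt2$, and $\phi_v(u)=0$ otherwise. Then $|\phi_v(u)-v^\top u|\le|(I-vv^\top)u|$. So the plant lies in the model-set

$$A=z^{-1}v^\top,\qquad B=1,\qquad C=z^{-1}(I-vv^\top).$$

The design $\Phi=(1;-2v)$ has $C\Phi_u=0$, and the norm bounds hold.

Draw $v$ uniformly, and feed the controller the outputs $y_t=2^t$. Its inputs are independent of $v$. By the spherical cap bound, each has $\phi_v(u_t)\ne0$ with probability at most $2e^{-m/4}$. Until this happens, the run agrees with the true one. Apply a union bound and average over $v$. ∎

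The second limit keeps $\Delta$ linear and fixed in advance, but lets $C$ act on $(y;u)$. The small-gain test then reads $\|C\Phi B\|_\rho\le1$. This is the situation in which the state matrix is uncertain as well.

**Theorem 3 (Output-Driven Perturbations).** *Let $H\ge4$, $m=3$, $p=3H+4$ and $\rho=1-1/(2H+2)$. For every controller and every $N$, there is a plant*

$$y=\Delta C(y;u)+w$$

*with $|y_0|=1$ and no later disturbance, such that the following hold. The operator $\Delta$ is linear, causal and fixed in advance, with $\|\Delta\|_\rho\le1$. A static gain $K$ gives a design $\Phi=(I;K)$ with $\|C\Phi\|_\rho\le1$, and $\|C\|_\rho,\|\Phi\|=O(H^2)$. Yet*

$$\Pr\big(|y_{N(H+2)}|>4^N\big)\ge1-2^{-N}-2N\,3^{-H/2}.$$

Thus, with all size parameters and $1/(1-\rho)$ polynomial in $H$, the output can be forced to grow for exponentially many steps.

*Proof.* **The plant.** Write $y=(r;x_1;\dots;x_{H+1})$, with $r\in\mathbb R$ and $x_h\in\mathbb R^3$, and start from $r=1$, $x_h=0$. Draw independent Haar matrices $K_1,\dots,K_H\in O(3)$ once and for all. Put

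$$Ky=\sum_{h\le H}K_hx_h,\qquad \tilde u=u-Ky,\qquad \lambda=1-\frac1{H+1}.$$

Time is divided into periods with phases $0,\dots,H+1$. For each period, independently draw a uniform unit vector $c_1$ and Haar matrices $O_1,\dots,O_H$. Set $c_{h+1}=O_hK_hc_h$, and write $\tilde u_h$ for the value of $\tilde u$ in phase $h$. The dynamics are as follows, with all unlisted components set to zero:

$$\begin{aligned}
&\text{phase }0: && r^+=\lambda r/\sqrt2,\qquad x_1^+=\lambda rc_1/\sqrt2;\\
&\text{phase }h\in[1,H]: && r^+=\lambda r,\qquad x_{h+1}^+=\lambda O_h(K_hx_h+\tilde u_h);\\
&\text{phase }H+1: && r^+=-384\sum_{h=1}^H\lambda^{H+1-h}\langle K_hc_h,\tilde u_h\rangle .
\end{aligned}$$

These have the form $y^+=\lambda J_0y+J_1\tilde u$. The operator $J_0$ is a memoryless contraction. The operator $J_1$ is a sum of $H+1$ delayed gains of norm at most 384, so $\|J_1\|_\rho\le768(H+1)$. Take

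$$C(y;u)=z^{-1}(\rho y;\ \kappa\tilde u),\qquad \kappa=768(H+1)\sqrt{2H+1},$$

and let $\Delta$ be $[\lambda J_0/\rho\ \ \ J_1/\kappa]$, shifted by one step. Since $\lambda/\rho=1-1/(2H+1)$, all the stated norm bounds hold.

**What the controller sees.** In phase $h\in[1,H]$ only $r$ and $x_h$ can be nonzero, so $x_{h+1}^+=\lambda O_hu_h$. The quantity $r-\langle c_h,x_h\rangle$ vanishes in phase 1. In phase $h$ it is multiplied by $\lambda$ and then decreased by $\lambda\langle K_hc_h,\tilde u_h\rangle$. The last phase therefore gives

$$r^+=384\big(r-\langle c_{H+1},x_{H+1}\rangle\big).$$

Let $\hat u_h=u_h/|u_h|$, with a fixed unit vector used if $u_h=0$. Reveal to the controller $\hat x_1=c_1$ and $\hat x_{h+1}=O_h\hat u_h$. Each of these is uniform on the sphere, independently of the past and of $K$. The only other observation is the last $r^+$, which is determined by them, the inputs, and $\alpha=\langle c_{H+1},\hat x_{H+1}\rangle$.

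Define a *reference process* by replacing each $\alpha$ with an independent uniform variable on $[-1,1]$. Its whole history is independent of $K$.

**The reference process diverges.** Direct integration gives $\mathrm E|1-v\alpha|^{-1/2}\le2$ for every real $v$. Before the last phase, $|r|$ is at least $\lambda^{H+1}/\sqrt2\ge1/6$ times its value at the start of the period. So each period multiplies $\mathrm E|r|^{-1/2}$ by at most $2(384/6)^{-1/2}=1/4$. By Markov's inequality, $|r|>4^N$ after $N$ periods with probability at least $1-2^{-N}$.

**The two processes are close.** In the true process, condition on $K$, on the controller's random numbers, and on the observations through $\hat x_h$. Then the law of $c_h$ is invariant under rotations about $\hat x_h$. Indeed, given $O_h\hat u_h$, the matrix $O_h$ is uniform among the orthogonal matrices with that image. This image is independent of $c_h$, and

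$$\langle c_{h+1},\hat x_{h+1}\rangle=\langle c_h,K_h^\top\hat u_h\rangle .$$

Let $\mathcal L_j$ be the Legendre polynomials. Their addition formula, applied at each $h$, shows that the conditional law of $\alpha$ has moments

$$\mathrm E\,\mathcal L_j(\alpha)=\prod_{h=1}^H\mathcal L_j\big(\langle K_h\hat x_h,\hat u_h\rangle\big).$$

By Parseval's identity, its total variation distance from the uniform law is at most

$$\frac12\Big(\sum_{j\ge1}(2j+1)\prod_{h=1}^H\mathcal L_j\big(\langle K_h\hat x_h,\hat u_h\rangle\big)^2\Big)^{1/2}.$$

Under the reference process, the $H$ inner products are independent and uniform on $[-1,1]$, because the $K_h$ are Haar and independent of the history. The sum therefore has mean $\sum_{j\ge1}(2j+1)^{1-H}\le2\cdot3^{1-H}$. By Jensen's inequality, the mean distance is at most $2\cdot3^{-H/2}$.

Couple the two processes period by period. They differ within $N$ periods with probability at most $2N3^{-H/2}$. This proves the bound on average over the random plant, and hence for some fixed realization. ∎

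## VI. Example: The Narrowest Model-Set Can Fail

In this section we compare minimal width with Theorem 2 on an unstable load with two actuators:

$$y_{t+1}=2y_t+\big(1+\tfrac18\delta_{1,t}\big)u_{1,t}+8\,\delta_{2,t}\,u_{2,t},\qquad |\delta_{i,t}|\le1 .$$

The first actuator is accurate, and the second is unreliable. The possible gains fill a rectangle with center $c_*=(1,0)$ and half-widths given by $S=\operatorname{diag}(\frac18,8)$.

Give the QIP complete noise-free data on the map from $u_t$ to $y_{t+1}-2y_t$. It finds the enclosing ellipse $\{c+X^{1/2}v:|v|\le1\}$ of least width $\sqrt{\operatorname{tr}X}$. Averaging the constraints at the four corners gives

$$\operatorname{tr}(SX^{-1}S)+(c-c_*)^\top X^{-1}(c-c_*)\le1 .$$

By Cauchy–Schwarz, $\operatorname{tr}X\ge(\operatorname{tr}S)^2$, with equality only for $c=c_*$ and $X=(\operatorname{tr}S)S$. This ellipse is feasible, so it is the optimum. It has $X_{11}=65/64$, and therefore contains the zero gain. No controller stabilizes the resulting model-set.

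The ellipse $X=2S^2$ also contains the rectangle, and is about 39% wider. With $u=(-2y;0)$ it passes the small-gain test at rate $\sqrt2/4$. For every sequence $\delta_{i,t}$ fixed in advance, the controller of Theorem 2 comes arbitrarily close to this rate. It is told neither ellipse, nor which actuator to trust.

## VII. Conclusion

For a known load and an unknown linear actuator whose variation is fixed in advance, the decay rate of the best norm-bounded model-set can be learned in polynomial time. The model-set itself never has to be found. Its constant output shape is absorbed into a convex parameterization of the controller, and the logarithm of the closed-loop energy supplies the adjoint data needed to search that parameterization. If the perturbation reacts to the input, or is driven by the output, exponential time can be necessary.

Theorem 2 is a statement about complexity. Its exponents and probing amplitudes are far too large for hardware, and reducing them is the main practical task. We obtain $\mathcal H_\infty$ performance, as opposed to a decay rate, only with repeatable experiments. The case of an unknown dynamic output weight $B$ also remains open.
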